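\documentclass[reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\B}{\mathcal B}
\newcommand{\intv}{\mathcal I}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Sy}{\mathcal S}
\newcommand{\risk}{\mathfrak r}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title[One trajectory determines a time-varying system]{One rough trajectory determines a smooth, pointwise minimal linear time-varying system}
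\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a single-trajectory fundamental lemma for continuous-time linear time-varying systems that have smooth coefficients and satisfy the controllability and observability rank conditions at every time. The time dependence is not parametrized. We characterize the inputs for which one trajectory on a finite interval determines the behavior of every such system: a scalar input qualifies if and only if it is smooth on no subinterval. For an explicit input, algebraic differentiators yield an image representation. We then add white noise of level $\eps$ and an unknown disturbance from a ball in $H^s$, fixed before the experiment. Let $k$ be the sum of the observability and controllability indices. If $s>k-\frac12$, the coefficients have at least $s+\frac12$ bounded derivatives, and the rank conditions hold uniformly, one random spline input recovers the behavior with gap error $O(\eps^{1-k/(s+1/2)})$. No bounded input achieves a better rate, even with feedback and even for time-invariant systems.
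\end{abstract}

\maketitle

\section{Introduction}

Much of direct data-driven control rests on the fundamental lemma of Willems et al.~\cite{Willems2005}: one trajectory of a controllable linear time-invariant (LTI) system determines all others if its input is persistently exciting. Continuous-time versions use time shifts \cite{Lopez2022}, derivatives and their Gramians \cite{Rapisarda2023,Schmitz2024}, or Hankel integral operators \cite{Engeln2026}. Othmane, Schmitz, Worthmann and Fla\ss kamp \cite{Othmane2026} computed an image representation of a single-output system from such data. They used random splines as inputs and algebraic differentiators \cite{Mboup2009} as filters, and asked for inputs that guarantee a prescribed prediction accuracy. Reis, Schmitz and Worthmann \cite{Reis2026} extended the construction from the data Gramian to multiple outputs.

These results all assume time invariance, which lets different parts of one record act as different experiments. For a linear time-varying (LTV) system in discrete time, every step brings new unknown coefficients, and one record cannot determine them. Existing methods therefore use an ensemble of experiments \cite{Nortmann2023}, a measured scheduling signal \cite{Verhoek2021}, or a finite dictionary for the coefficients \cite{Lataire2011,Boulle2026}.

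In this paper, we show that none of these is needed in continuous time. We consider multi-input multi-output LTV systems that are \emph{pointwise minimal}, i.e., the controllability and observability rank conditions hold at every time. We obtain two main results.

First, within the class of such systems with $C^\infty$ coefficients, one trajectory determines the behavior, even if the order is unknown and an arbitrary smooth disturbance is added to the output (Theorem~\ref{thm:FL}). The input has to satisfy the usual excitation condition on every subinterval, with constant coefficients replaced by smooth ones. This condition is also necessary for an input to work for the whole class. For an explicit input, we compute an image representation from the jumps of algebraic differentiators.

Second, we determine the best possible accuracy under white noise of level $\eps$ and a disturbance bounded in $H^s$ (Theorem~\ref{thm:rate}). Let $k$ be the sum of the observability and controllability indices. For $s>k-\frac12$, uniformly minimal systems, and coefficients bounded in $C^q$ with $q\ge s+\frac12$, the minimax error over all bounded inputs is of order $\eps^{1-k/(s+1/2)}$. It is attained by a random spline. The lower bound needs only two LTI systems, so time variation does not change the rate. Inputs fixed in advance have a strictly worse rate, and for $s<k-\frac12$ no method is uniformly consistent. As a consequence of the upper bound, the linearization of a smooth nonlinear plant along a trajectory can be learned from a single run, provided that it is pointwise minimal (Corollary~\ref{cor:nonlinear}).

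Several ingredients have precedents. The rank conditions and the realization from a time-varying Hankel matrix go back to Silverman and Meadows \cite{Silverman1967,Silverman1971}. Single inputs that distinguish analytic systems were studied by Sussmann \cite{Sussmann1979}. That an irregular signal separates the coefficients multiplying it is a principle known from rough path theory \cite{Hairer2013} and from inverse problems with one measurement \cite{Helin2014}. Operator sampling \cite{Walnut2015} recovers time-varying operators from one input under a band limitation, and \cite{Caro2020} recovers symbol expansions from wave packets. Random probing against arbitrary disturbances appears in \cite{Goldenshluger1993,Simchowitz2019}. To our knowledge, neither the characterization of inputs nor the rate for LTV behaviors has been obtained before.

Section~\ref{sec:setting} introduces the system class and its representations. Section~\ref{sec:exact} contains the fundamental lemma, Section~\ref{sec:noise} treats noisy data, and Section~\ref{sec:conclusion} concludes. The proofs for Section~\ref{sec:noise} are completed in the appendices.

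\textbf{Notation.} We fix $\intv=[0,T]$ and write $\partial=\frac{\mathrm d}{\mathrm dt}$. Derivatives of nonsmooth functions are distributional. The Euclidean and spectral norms are denoted by $|\cdot|$, the $n$-th singular value by $\sigma_n$, and the Moore--Penrose inverse of $X$ by $X^+$. The vectors $e_a$ form the standard basis, and $\col$ stacks its arguments vertically. The space $H^s(\intv)$, $s\ge0$, consists of the restrictions of functions in $H^s(\R)$, with the quotient norm. For closed subspaces $\mathcal V,\mathcal W$ of $L^2$, $\gap(\mathcal V,\mathcal W)\le1$ is the norm of the difference of their orthogonal projectors. It equals the supremum of the distances from a unit vector in either space to the other space.

\section{Setting and problem description}
\label{sec:setting}

\subsection{Linear time-varying systems}
We consider systems $\Sigma=(A,B,C,D)$ of the form
\begin{equation}
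\label{eq:sys}
\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u,\qquad t\in\intv,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $y(t)\in\R^p$. The behavior $\B(\Sigma)$ is the set of all $\col(u,y)\in L^2(\intv,\R^{m+p})$ that satisfy \eqref{eq:sys} for some $x\in H^1(\intv,\R^n)$.

Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and put $b=\Phi^{-1}B$ and $c=C\Phi$. Replacing $x$ by $\Phi^{-1}x$, we work from now on with $\dot x=bu$ and $y=cx+Du$. Thus
\begin{equation}
\label{eq:io}
y=c\,x_0+\G u,\qquad (\G u)(t)=D(t)u(t)+\int_0^tK(t,\tau)u(\tau)\dd\tau,
\end{equation}
where $K(t,\tau)=c(t)b(\tau)$ is defined on all of $\intv^2$. In particular, $\B(\Sigma)$ is closed. The \emph{Markov functions} are
\[
H_{ij}(t):=\partial_t^i\partial_\tau^jK(t,\tau)\big|_{\tau=t}=c^{(i)}(t)\,b^{(j)}(t).
\]
For integers $\nu,\kappa\ge1$ and coefficients of class $C^{\nu+\kappa}$, set $\Ob=\col(c,\dots,c^{(\nu-1)})$ and $\Rc=[\,b\ \cdots\ b^{(\kappa-1)}]$. With block indices $0\le i<\nu$ and $0\le j<\kappa$, define
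\[
H=[H_{ij}]=\Ob\Rc,\qquad H^\uparrow=[H_{i+1,j}]=\dot\Ob\Rc,\qquad H^\to=[H_{i,j+1}]=\Ob\dot\Rc .
\]

\begin{definition}
The system $\Sigma$ is $(\nu,\kappa)$-minimal if $\rank H(t)=n$ for all $t\in\intv$. It is pointwise minimal if this holds for some $\nu$ and $\kappa$.
\end{definition}

These are the rank conditions of \cite{Silverman1967}, and they persist when $\nu$ or $\kappa$ is increased. For an LTI system, $H_{ij}=(-1)^jCA^{i+j}B$, and the least admissible $\nu$ and $\kappa$ are the observability and controllability indices. Every system with analytic coefficients that is controllable and observable on $\intv$ is pointwise minimal.

\subsection{Representations by Markov functions}
The Markov functions are local quantities, but they determine the behavior on the whole interval. The next two lemmas make this explicit. They adapt the constructions in \cite{Silverman1971} and \cite[Section~1.3]{Coron2007}.

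\begin{lemma}
\label{lem:real}
Let $\Sigma$ be $(\nu,\kappa)$-minimal. Put $F=H^\uparrow H^+$ and $E=[\,I_p\ 0\ \cdots\ 0\,]$, and let $G$ be the first block column of $H$. Then
\begin{equation}
\label{eq:real}
\B(\Sigma)=\{\col(u,Ez+Du)\mid u\in L^2,\ \dot z=Fz+Gu,\ z(0)\in\im H(0)\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Ob$ has full column rank and $\Rc$ has full row rank, $H^+=\Rc^+\Ob^+$ and $F=\dot\Ob\Ob^+$. If $\dot x=bu$, then $z=\Ob x$ satisfies $\dot z=Fz+Gu$ and $Ez=cx$. As $x_0$ varies, $z(0)$ runs through $\im\Ob(0)=\im H(0)$.
\end{proof}

\begin{lemma}[Image representation]
\label{lem:image}
Let $\Sigma$ be $(\nu,\kappa)$-minimal with $C^\infty$ coefficients. For smooth latent variables $v$ and $\lambda=\col(\lambda_0,\dots,\lambda_{\kappa-1})$, with $v(t),\lambda_j(t)\in\R^m$, put $\col(\rho_0,\dots,\rho_{\kappa-1})=H^+(H^\to\lambda+H\dot\lambda-Gv)$ and
\begin{equation}
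\label{eq:image}
\begin{aligned}
u&=v+\sum_{j<\kappa}(-1)^j\rho_j^{(j)},\\
y&=Du+\sum_{j<\kappa}\Big(H_{0j}\lambda_j-\sum_{i<j}(-1)^iH_{0,j-1-i}\,\rho_j^{(i)}\Big).
\end{aligned}
\end{equation}
The pairs $\col(u,y)$ obtained in this way are exactly the smooth elements of $\B(\Sigma)$.
\end{lemma}

\begin{proof}
Let $w=\partial(\Rc\lambda)-bv$. Then $\rho=H^+\Ob w=\Rc^+w$, so $w=\sum_jb^{(j)}\rho_j$. By the product rule,
\[
b^{(j)}\rho_j=\dot x_j+(-1)^jb\rho_j^{(j)},\qquad x_j:=\sum_{i<j}(-1)^ib^{(j-1-i)}\rho_j^{(i)}.
\]
Hence $x=\Rc\lambda-\sum_jx_j$ satisfies $\dot x=bu$ and $y=cx+Du$. Conversely, a smooth trajectory with state $x$ is obtained from $v=u$ and $\lambda=\Rc^+x$, for which $\rho=0$.
\end{proof}

The problem is thus to recover $D$ and the functions $H_{ij}$ from one experiment.

\section{Image representation from one trajectory}
\label{sec:exact}

\subsection{Persistently rough inputs}
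In \cite{Rapisarda2023,Schmitz2024}, an input is persistently exciting if it solves no nontrivial linear differential equation with constant coefficients up to a given order. We allow smooth coefficients and localize in time.

\begin{definition}
\label{def:rough}
A function $u\in L^2(\intv,\R^m)$ is persistently rough if, for every open interval $J\subset\intv$ and every operator $Q=\sum_{j=0}^rq_j\partial^j$ with $r\in\N$ and $q_j\in C^\infty(J,\R^{1\times m})$, the equation $Qu=0$ on $J$ implies $Q=0$.
\end{definition}

\begin{lemma}
\label{lem:rough}
If $u$ is persistently rough and $Qu\in C^\infty(J)$, then $Q=0$. For $m=1$, $u$ is persistently rough if and only if it agrees a.e.\ with a $C^\infty$ function on no subinterval.
\end{lemma}

\begin{proof}
Let $Q\ne0$ and let $f=Qu$ be smooth. Shrink $J$ so that the leading coefficient of $Q$ has no zeros and $f$ either vanishes identically or has no zeros. Then $Q$ or $\partial\circ f^{-1}Q$ is a nonzero operator that annihilates $u$. This proves the first claim. With $Q=1$, it shows that a persistently rough scalar function is nowhere smooth. Conversely, if $m=1$ and $Qu=0$ with $Q\neq0$, then $u$ is smooth wherever the leading coefficient of $Q$ is nonzero.
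\end{proof}

\subsection{The fundamental lemma}

\begin{theorem}[Fundamental lemma for LTV systems]
\label{thm:FL}
Fix $m,p\ge1$ and $u\in L^2(\intv,\R^m)$. Let $\Sigma_1,\Sigma_2$ range over all pointwise minimal systems with $C^\infty$ coefficients, $m$ inputs, $p$ outputs and arbitrary orders. The following are equivalent.
\begin{enumerate}
\item[(i)] The input $u$ is persistently rough.
\item[(ii)] If $\col(u,y_1)\in\B(\Sigma_1)$, $\col(u,y_2)\in\B(\Sigma_2)$ and $y_1-y_2\in C^\infty$, then $\B(\Sigma_1)=\B(\Sigma_2)$.
\item[(iii)] If $\col(u,y)\in\B(\Sigma_1)\cap\B(\Sigma_2)$ for some $y$, then $\B(\Sigma_1)=\B(\Sigma_2)$.
\end{enumerate}
In the situation of (ii), the two systems also have the same $D$ and the same Markov functions. Hence they have the same representations \eqref{eq:real} and \eqref{eq:image}.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Fix an output component. Let $c_*$ and $D_*$ be the corresponding rows of $[\,c_1\ \ {-c_2}\,]$ and $D_1-D_2$, and let $b=\col(b_1,b_2)$. For $v\in L^2$ put
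\[
\mathcal Lv=D_*v+c_*x_v,\qquad x_v(t)=\int_0^tb(\tau)v(\tau)\dd\tau .
\]
By \eqref{eq:io} and the hypothesis, $\mathcal Lu$ is smooth.

Every open interval $J_0\subset\intv$ contains an open interval $J$ on which $Pc_*=0$ for a monic scalar differential operator $P$ with smooth coefficients. To see this, let $r$ be the least integer such that $c_*,\dots,c_*^{(r)}$ are linearly dependent at every point of $J_0$. If $r=0$, take $P=1$. Otherwise, $c_*,\dots,c_*^{(r-1)}$ are independent on some interval $J\subset J_0$, and there $c_*^{(r)}$ is a smooth linear combination of them.

By the product rule, $\partial^j(c_*x_v)-c_*^{(j)}x_v$ is a differential operator with smooth coefficients applied to $v$. Since $Pc_*=0$, there is an operator $Q$ as in Definition~\ref{def:rough} such that
\[
P\mathcal Lv=Qv\quad\text{on }J\quad\text{for all }v\in L^2 .
\]
Taking $v=u$, Lemma~\ref{lem:rough} gives $Q=0$.

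Now let $v$ be smooth with compact support in $J$. Then $\mathcal Lv$ solves $P\mathcal Lv=0$ on $J$ and vanishes to the left of the support of $v$. Hence $\mathcal Lv=0$ on $J$. Choosing $v$ supported to the left of $t$ shows that $c_*(t)b(\tau)=0$ for all $\tau<t$ in $J$, and then $D_*=0$ on $J$. By continuity, all derivatives $c_*^{(i)}(t)b^{(j)}(t)$ vanish on $J$. Since $J_0$ was arbitrary, $D_*$ and these derivatives vanish on a dense set, and thus on $\intv$.

The two systems therefore have the same $D$ and the same Markov functions. Both are $(\nu,\kappa)$-minimal for large $\nu$ and $\kappa$, so Lemma~\ref{lem:real} gives $\B(\Sigma_1)=\B(\Sigma_2)$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $Qu=0$ on $J$ with $Q\ne0$. Choose a smooth $\chi$ with compact support in $J$ and $\chi Q\ne0$. Write $\chi Q=\sum_{j=0}^{n-1}\partial^j\circ q_j$, where the smooth rows $q_j$ have compact support in $J$. For $\eta\in\R$, define $\Sigma^\eta$ by
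\[
\dot x_i=x_{i+1}+\eta\,q_{n-i}v\quad(i<n),\qquad \dot x_n=v_1+\eta\,q_0v,\qquad y=x_1e_1,
\]
where $v$ is the input. The first output component of each trajectory satisfies
\begin{equation}
\label{eq:counter}
\partial^n(e_1^\top y)=v_1+\eta\,\chi Qv .
\end{equation}
The LTI system $\Sigma^0$ is $(n,n)$-minimal. By continuity and compactness of $\intv$, so is $\Sigma^\eta$ for small $\eta\ne0$.

For $v=u$ and $x(0)=0$, the outputs of $\Sigma^0$ and $\Sigma^\eta$ agree near $t=0$. By \eqref{eq:counter} they have the same $n$-th derivative, so they agree on $\intv$. For a smooth $v$ with $\chi Qv\ne0$, however, \eqref{eq:counter} shows that no trajectory of $\Sigma^\eta$ with input $v$ belongs to $\B(\Sigma^0)$. This contradicts (iii).
\end{proof}

\begin{remark}
The last part of the proof shows that an input that is smooth on some subinterval cannot even separate a chain of integrators from all nearby time-varying systems. In particular, no fixed spline with finitely many knots gives exact recovery for the whole class.
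\end{remark}

\subsection{An explicit input}
For $l\ge1$, call the points $\theta=iT/2^l\in(0,T)$ with $i$ odd the knots of level $l$. Assign to each of them the amplitude $\alpha_\theta=e^{-l^2}$ and the channel $a(\theta)\in\{1,\dots,m\}$ with $a(\theta)\equiv l\pmod m$. Define
\begin{equation}
\label{eq:input}
\bar u=\sum_\theta\alpha_\theta\,e_{a(\theta)}\mathbf 1_{[\theta,T]} .
\end{equation}
The series converges uniformly, and the knots of each channel are dense.

\begin{proposition}
\label{prop:explicit}
The input $\bar u$ is persistently rough. Let $\Sigma$ have $C^\infty$ coefficients, let $\col(\bar u,\bar y)\in\B(\Sigma)$, and let $d\in C^\infty(\intv,\R^p)$. Then $\bar y+d$ has one-sided Taylor expansions of all orders at every knot $\theta$. The $j$-th derivatives of these expansions differ at $\theta$ by $\alpha_\theta s_j(\theta)e_{a(\theta)}$, where $s_j\in C^\infty(\intv,\R^{p\times m})$, and
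\begin{equation}
\label{eq:recursion}
D=s_0,\qquad H_{i0}=s_{i+1}-\dot s_i,\qquad H_{i,j+1}=\dot H_{ij}-H_{i+1,j}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\sum_{j\le r}\partial^j(q_j\bar u)=0$ on $J$. Integrating $r$ times shows that $q_r\bar u$ agrees a.e.\ with a continuous function. Its jump at a knot $\theta\in J$ is $\alpha_\theta q_r(\theta)e_{a(\theta)}$. Hence $q_r=0$ by density, and all $q_j$ vanish by induction. Every operator in Definition~\ref{def:rough} can be written in this form, so $\bar u$ is persistently rough.

The step response $S(t,\tau)=D(t)+\int_\tau^tK(t,\sigma)\dd\sigma$ is smooth on $\intv^2$, and
\[
\bar y(t)=c(t)x_0+\sum_{\theta'\le t}\alpha_{\theta'}S(t,\theta')e_{a(\theta')}.
\]
Fix a knot $\theta$. For small $\eta$, all other knots within distance $\eta$ of $\theta$ have level at least $\log_2(T/\eta)$. Their amplitudes sum to $O(\eta^M)$ for every $M$. Therefore
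\[
\bar y(t)+d(t)=f(t)+\alpha_\theta S(t,\theta)e_{a(\theta)}\mathbf 1_{t\ge\theta}+O(|t-\theta|^M),
\]
where $f=cx_0+d+\sum_{\theta'<\theta}\alpha_{\theta'}S(\cdot,\theta')e_{a(\theta')}$ is smooth. This proves the claim on the jumps, with $s_j(\tau)=\partial_t^jS(t,\tau)|_{t=\tau}$. Since $K=-\partial_\tau S$, the chain rule on the diagonal gives \eqref{eq:recursion}.
\end{proof}

An algebraic differentiator of order $j$ returns the $j$-th derivative exactly on polynomials of degree at most $j$. Its outputs on windows to the left and right of $\theta$ therefore converge to the one-sided derivatives above as the window length tends to zero. This gives each column of $s_j$ on a dense set, and hence everywhere. For a pointwise minimal system, \eqref{eq:recursion} and \eqref{eq:image} then provide an image representation.

\section{Representation from noisy data}
\label{sec:noise}

The small jumps in \eqref{eq:input} are lost in any noise. We now adapt the input to the noise level and estimate the behavior through \eqref{eq:real}.

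\subsection{The optimal accuracy}
Fix $\nu,\kappa\ge1$, put $k=\nu+\kappa$, and fix an integer $q\ge k$ and constants $\Lambda,\gamma>0$. Let $\Sy$ be the class of $(\nu,\kappa)$-minimal systems, of any order $n$, with
\begin{equation}
\label{eq:class}
\|A\|_{C^q},\|B\|_{C^q},\|C\|_{C^q},\|D\|_{C^q}\le\Lambda,\qquad \min_{t\in\intv}\sigma_n(H(t))\ge\gamma .
\end{equation}
We observe
\begin{equation}
\label{eq:obs}
\mathrm dY=(y+d)\dd t+\eps\dd W,
\end{equation}
where $y$ is given by \eqref{eq:io}, $W$ is a standard Brownian motion in $\R^p$, and $d\in H^s(\intv,\R^p)$ is an unknown deterministic disturbance. This is the usual idealization of samples with step size $t_{\mathrm s}$ and noise variance $\eps^2/t_{\mathrm s}$.

An \emph{experiment} is an input with $|u(t)|\le1$ that depends, in a progressively measurable way, on the past of $Y$ and on a random seed independent of $W$. With feedback, \eqref{eq:obs} is understood in the weak sense. Its solution exists and is unique in law by Girsanov's theorem, because the drift is pathwise bounded in $L^2$. An \emph{estimator} maps the seed and $Y$ to a closed subspace $\widehat\B$. The minimax risk is
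\[
\risk(\eps)=\inf_{u,\,\widehat\B}\ \sup\Big\{\big(\E\gap(\widehat\B,\B(\Sigma))^2\big)^{1/2}\ \Big|\ \Sigma\in\Sy,\ |x_0|\le\Lambda,\ \|d\|_{H^s}\le1\Big\}.
\]
Below, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $m,p,T,\nu,\kappa,q,s,\Lambda,\gamma$ and on the pattern $\psi$ of Section~\ref{sec:design}. In lower bounds they may also depend on the reference system $\Sigma_0$.

\begin{theorem}[Optimal accuracy]
\label{thm:rate}
Let $s\ge0$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] If $s>k-\frac12$ and $q\ge s+\frac12$, then
\[
\risk(\eps)\lesssim\eps^{1-k/(s+1/2)}.
\]
This bound is attained by a random spline input without feedback.
\end{enumerate}
Suppose that $\Sy$ contains an LTI system $\Sigma_0$ with observability index $\nu$ and controllability index $\kappa$ for which the inequalities \eqref{eq:class} are strict. Then the following bounds hold, even if $\Sy$ is restricted to its LTI members.
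\begin{enumerate}
\item[(b)] If $s>k-\frac12$, then $\risk(\eps)\gtrsim\eps^{1-k/(s+1/2)}$. If $s<k-\frac12$, then $\risk(\eps)\gtrsim1$.
\item[(c)] For inputs that use neither a seed nor feedback, the minimax risk is $\gtrsim\eps^{1-k/s}$ if $s>k$, and $\gtrsim1$ if $s\le k$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:bound}, and parts (b) and (c) in Appendix~\ref{app:lower}. If the coefficients and the disturbance are $C^\infty$, then $s$ and $q$ can be taken arbitrarily large. The error is then $O(\eps^\alpha)$ for any prescribed $\alpha<1$. This is arbitrarily close to the parametric rate, although the unknowns are functions.

\subsection{Random splines and filters}
\label{sec:design}
Let $\mathcal P$ be the space of triples $\pi=(p_0,D_0,K_0)$ of polynomials of total degree less than $q$, with $p_0(\theta)\in\R^p$ and $D_0(\theta),K_0(\theta,\vartheta)\in\R^{p\times m}$. For a measurable \emph{pattern} $\psi:[0,1]\to\R^m$ with $|\psi|\le1$, define $\T:\mathcal P\to L^2([0,1],\R^p)$ by
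\[
(\T\pi)(\theta)=p_0(\theta)+D_0(\theta)\psi(\theta)+\int_0^\theta K_0(\theta,\vartheta)\psi(\vartheta)\dd\vartheta .
\]
We call $\psi$ \emph{admissible} if $\T$ is injective. The next lemma, proved in Appendix~\ref{app:spline}, provides such patterns.

\begin{lemma}
\label{lem:spline}
Let the components of $\psi$ be splines of degree $L\ge0$ with simple knots. Suppose that each component has $q+L+1$ knots in $(0,1)$ at which its $L$-th derivative jumps and which are not knots of the other components. Then $\psi$ is admissible.
\end{lemma}

Fix an admissible $\psi$. Divide $\intv$ into $N$ cells $\intv_l=[t_l,t_l+h)$, where $h=T/N$ and $t_l=lh$. Draw independent uniform signs $\xi_l\in\{\pm1\}$ and apply the input
\begin{equation}
\label{eq:random}
u(t_l+h\theta)=\xi_l\,\psi(\theta),\qquad 0\le\theta<1 .
\end{equation}
If $\psi$ is as in Lemma~\ref{lem:spline} and vanishes near $0$ and $1$, then $u$ is a spline of degree $L$ with simple knots. The estimate is computed in three steps.

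\begin{enumerate}
\item[1.] \emph{Filter.} Each coordinate of the least-squares left inverse $\T^+$ has the form $f\mapsto\int_0^1g^\top f$ with a fixed kernel $g\in\im\T$. On each cell, evaluate the integrals $h^{-1}\int_{\intv_l}g((t-t_l)/h)^\top\dd Y(t)$ to obtain $(\hat p_0,\widehat D_0,\widehat K_0)\in\mathcal P$.
\item[2.] \emph{Rescale.} With $t=t_l+h\theta$ and $\tau=t_l+h\vartheta$, put
\[
\widehat D(t)=\xi_l\widehat D_0(\theta),\qquad \widehat H_{ij}(t)=\xi_l\,h^{-i-j-1}\,\partial_\theta^i\partial_\vartheta^j\widehat K_0(\theta,\vartheta)\big|_{\vartheta=\theta}.
\]
Assemble $\widehat H$, $\widehat H^\uparrow$ and $\widehat G$ from these blocks.
\item[3.] \emph{Realize.} Obtain $\widehat H_*(t)$ from $\widehat H(t)$ by setting the singular values below $\gamma/2$ to zero, and put $\widehat F=\widehat H^\uparrow\widehat H_*^+$. Define $\widehat\B$ by \eqref{eq:real} with $\widehat F,\widehat G,\widehat D,\widehat H_*(0)$ in place of $F,G,D,H(0)$.
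\end{enumerate}

Like an algebraic differentiator, the first step is a finite-window filter given by a local least-squares fit. The difference is that it fits the response to the known pattern along with a polynomial. The order $n$ is not used.

\subsection{The error bound}
\label{sec:bound}
We allow an additional bounded error in the data, which will absorb nonlinear effects. The proof of the following result is given in Appendix~\ref{app:upper}.

\begin{proposition}
\label{prop:upper}
Let $\Sigma\in\Sy$, $|x_0|\le\Lambda$, $0\le s\le q$ and $\|d\|_{H^s}\le R$. Apply the input \eqref{eq:random} and let $\mathrm dY=(y+d+\tilde d)\dd t+\eps\dd W$. Here $\tilde d$ is any measurable process with $|\tilde d(t)|\le\mu$; it may depend on the signs. Then
\[
\big(\E\gap(\widehat\B,\B(\Sigma))^2\big)^{1/2}\lesssim r:=h^{-k}\big(h^q+\mu+Rh^{s+1/2}+\eps\big).
\]
\end{proposition}

The estimate $\widehat F$ need not converge pointwise. Its leading error, however, is centered and independent from cell to cell, so it averages out along the flow. This accounts for the half derivative gained over nonrandom inputs.

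\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Take $R=1$, $\mu=0$ and $N=\lceil\eps^{-1/(s+1/2)}\rceil$. Then $h^q\lesssim h^{s+1/2}\lesssim\eps$ and $h^{-k}\lesssim\eps^{-k/(s+1/2)}$.
\end{proof}

Time-varying systems typically arise by linearization along a trajectory. The nominal output then plays the role of the unknown disturbance.

\begin{corollary}
\label{cor:nonlinear}
Consider a plant $\dot x=f_1(t,x,u)$, $y=f_2(t,x,u)$ with smooth $f_1,f_2$, a fixed initial state, and measurements $\mathrm dY=y\dd t+\eps\dd W$. Let $u^\circ$ be a smooth input whose solution exists on $\intv$. Suppose that the linearization $\Sigma$ along this solution is $(\nu,\kappa)$-minimal with $\sigma_n(H)\ge\gamma$, where $\nu,\kappa,\gamma$ are known. For every $\alpha<\frac12$, one run with an input $u^\circ+\sqrt\eps\,u$, with $u$ as in \eqref{eq:random}, yields an estimate with
\[
\big(\E\gap(\widehat\B,\B(\Sigma))^2\big)^{1/2}=O(\eps^\alpha)\qquad(\eps\to0).
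\]
The constant depends on the plant, $u^\circ$ and $\alpha$. The nominal output $y^\circ$ need not be known.
\end{corollary}

\begin{proof}
Choose $s$ with $k/(s+\frac12)\le\frac12-\alpha$, an integer $q\ge s+\frac12$, and $N$ as in the previous proof. Then $\Sigma\in\Sy$ for some $\Lambda$. By Taylor's theorem and Gronwall's inequality, $y=y^\circ+\sqrt\eps\,\G u+O(\eps)$ for small $\eps$, uniformly in $t$ and in $|u|\le1$. Apply Proposition~\ref{prop:upper} to $Y/\sqrt\eps$, with $d=y^\circ/\sqrt\eps$, $R=O(\eps^{-1/2})$, $\mu=O(\sqrt\eps)$ and noise level $\sqrt\eps$. This gives $r=O(h^{-k}\sqrt\eps)=O(\eps^\alpha)$.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}
For pointwise minimal systems with smooth coefficients, the continuous-time fundamental lemma does not need time invariance. One trajectory determines every such behavior exactly when its input is persistently rough. Under white noise and sufficiently regular Sobolev disturbances, random splines attain the minimax rate, which is the same as for LTI systems.

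Several questions remain. We have not decided the borderline case $s=k-\frac12$. Our lower bounds use the disturbance, so the optimal rate for coefficients of finite smoothness and $d=0$ is open, as is the optimal rate in Corollary~\ref{cor:nonlinear}. The optimal inputs become faster as the noise decreases, and the effect of a fixed actuator bandwidth deserves a separate study.

\appendix

\section{Admissible splines}
\label{app:spline}
We prove Lemma~\ref{lem:spline}. Let $\T\pi=0$ and fix a channel $a$. At one of its distinguished knots $\sigma$, the polynomial piece of $\psi$ changes by a nonzero multiple of $(\theta-\sigma)^Le_a$. Hence the polynomial piece of $\T\pi$ changes by the same multiple of
\[
S(\theta,\sigma)=(\theta-\sigma)^LD_0(\theta)e_a+\int_\sigma^\theta(\vartheta-\sigma)^LK_0(\theta,\vartheta)e_a\dd\vartheta .
\]
Thus the polynomial $S(\cdot,\sigma)$ is zero for $q+L+1$ values of $\sigma$. Since $S$ has degree at most $q+L$ in $\sigma$, it vanishes identically. Differentiating $L$ times with respect to $\sigma$ gives
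\[
D_0(\theta)e_a+\int_\sigma^\theta K_0(\theta,\vartheta)e_a\dd\vartheta=0 .
\]
Setting $\sigma=\theta$ gives $D_0e_a=0$, and one more derivative gives $K_0e_a=0$. As $a$ was arbitrary, $D_0=0$ and $K_0=0$, and then $p_0=0$.\qed

\section{Proof of the error bound}
\label{app:upper}
We prove Proposition~\ref{prop:upper}. Since the gap is at most one, we may assume $r\le c_0$, where $c_0\le1$ is a sufficiently small constant. On $\Sy$ we have $n\le p\nu$. The $C^q$ norms of $b,c,D,K$ and the sup norms of $x$, $H^+$ and $F$ are $O(1)$.

\emph{Step 1: The filter errors.} With $t=t_l+h\theta\in\intv_l$,
\[
y(t)=c(t)x(t_l)+\xi_l\Big(D(t)\psi(\theta)+h\int_0^\theta K(t,t_l+h\vartheta)\psi(\vartheta)\dd\vartheta\Big).
\]
Let $D_l$ and $K_l$ be the Taylor polynomials of degree less than $q$ of $D$ at $t_l$ and of $K$ at $(t_l,t_l)$, written in the variables $\theta,\vartheta$. Expanding $c$ as well, we obtain
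\[
y(t_l+h\,\cdot)=\T(p_l,\xi_lD_l,\xi_lhK_l)+O(h^q)
\]
for some polynomial $p_l$, uniformly in the signs.

Extend $d$ to $\R$ and split its Fourier transform at $|\omega|=1/h$. The high-frequency part has $L^2$ norm $O(Rh^s)$. The $q$-th derivative of the low-frequency part has $L^2$ norm $O(Rh^{s-q})$. Applying Taylor's formula to the latter part on each cell, we write $d(t_l+h\,\cdot)$ as a polynomial of degree less than $q$ plus a deterministic function $\delta_l$, where
\[
\sum_l\|\delta_l\|_{L^2(0,1)}^2\lesssim R^2h^{2s-1}.
\]

The map $\T^+$ sends a polynomial of degree less than $q$ to a triple whose last two entries vanish. Hence, in a fixed norm on the coefficients,
\begin{equation}
\label{eq:coef}
(\xi_l\widehat D_0-D_l,\ \xi_l\widehat K_0-hK_l)=v_l+O(h^q+\mu).
\end{equation}
Here $v_l$ consists of the last two entries of $\xi_l(\T^+\delta_l+w_l)$, and $w_l$ is the filtered noise on $\intv_l$, with $\E|w_l|^2\lesssim\eps^2/h$. The vectors $v_l$ are independent and centered. Put
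\[
a_l=|v_l|+h^q+\mu,\qquad Z=h^{1-k}\Big(\sum_la_l^2\Big)^{1/2}.
\]
Since there are $T/h$ cells,
\begin{equation}
\label{eq:Z}
\E Z^2\lesssim h^{2-2k}\big(R^2h^{2s-1}+\eps^2h^{-2}+(h^q+\mu)^2h^{-1}\big)\lesssim r^2 .
\end{equation}

\emph{Step 2: The coefficient errors.} The blocks of $H$ have $i+j\le k-2$, and those of $H^\uparrow$ have $i+j\le k-1$. Derivatives of order $i+j$ of the Taylor remainder of $K$ are $O(h^{q-i-j})$ on a cell. Thus \eqref{eq:coef} gives, on $\intv_l$,
\begin{equation}
\label{eq:Herr}
|\widehat D-D|+|\widehat H-H|\lesssim h^{1-k}a_l\le Z,\qquad \widehat H^\uparrow-H^\uparrow=V+O(r).
\end{equation}
For $t\in\intv_l$, the matrix $V(t)$ is a deterministic linear function of $v_l$, and $|V(t)|\lesssim h^{-k}|v_l|$.

Suppose that $Z\le c_0$. Then $|\widehat H-H|\le\gamma/4$, so $\widehat H_*$ has rank $n$, $|\widehat H_*^+|\le2/\gamma$ and $|\widehat H_*-H|\le2|\widehat H-H|$. Matrices $X_1,X_2$ of equal rank satisfy $|X_1^+-X_2^+|\le3|X_1^+||X_2^+||X_1-X_2|$, see \cite{Wedin1973}. Hence $|\widehat H_*^+-H^+|\lesssim h^{1-k}a_l$ on $\intv_l$, and
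\[
\widehat F-F=VH^++O\big(r+h^{1-k}a_l+h^{1-2k}a_l^2\big)\quad\text{on }\intv_l .
\]
Integrating and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\label{eq:Ferr}
\|\widehat F-F-VH^+\|_{L^1}\lesssim r+Z+Z^2\lesssim r+Z .
\end{equation}

\emph{Step 3: The fundamental matrices.} Let $\Psi$ and $\widehat\Psi$ be the fundamental matrices of $F$ and $\widehat F$, equal to $I$ at $t=0$. Then $\Psi$ and $\Psi^{-1}$ are $O(1)$, and $X=\Psi^{-1}\widehat\Psi$ solves
\[
\dot X=(\Xi+\Upsilon)X,\qquad \Xi=\Psi^{-1}VH^+\Psi,\qquad \Upsilon=\Psi^{-1}(\widehat F-F-VH^+)\Psi .
\]
Put $\Xi_l=\int_{\intv_l}\Xi$ and $\lambda_l=\int_{\intv_l}|\Xi|$. The matrices $\Xi_l$ are independent and centered. Moreover, $|\Xi_l|\le\lambda_l\lesssim h^{1-k}|v_l|$, so $\sum_l\lambda_l^2\lesssim Z^2$.

Define the martingale $M_0=I$, $M_{l+1}=(I+\Xi_l)M_l$. In the Frobenius norm,
\[
\E|M_{l+1}|_{\mathrm F}^2=\E|M_l|_{\mathrm F}^2+\E|\Xi_lM_l|_{\mathrm F}^2\le(1+\E\lambda_l^2)\,\E|M_l|_{\mathrm F}^2 .
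\]
By \eqref{eq:Z}, $\sum_l\E\lambda_l^2\lesssim r^2\le1$. Hence $\E|M_l|_{\mathrm F}^2\lesssim1$ and
\[
\E|M_N-I|_{\mathrm F}^2=\sum_l\E|\Xi_lM_l|_{\mathrm F}^2\lesssim r^2 .
\]
Doob's inequality gives $\E(M^*)^2\lesssim r^2$ for $M^*=\max_l|M_l-I|$. Let
\[
\eta=r+Z+M^*,\qquad\Omega=\{Z+M^*\le c_0\}.
\]
Then $\E\eta^2\lesssim r^2$, and $\mathbf P(\Omega^{\mathrm c})\lesssim r^2$ by Chebyshev's inequality.

We now work on $\Omega$. By the Peano--Baker series,
\[
X(t_{l+1})=(I+\Xi_l+\varrho_l)X(t_l),\qquad|\varrho_l|\lesssim\lambda_l^2+\int_{\intv_l}|\Upsilon| .
\]
By \eqref{eq:Ferr}, $\sum_l|\varrho_l|\lesssim\eta$. The matrices $U_l=M_l^{-1}X(t_l)$ satisfy $U_0=I$ and
\[
U_{l+1}=(I+M_{l+1}^{-1}\varrho_lM_l)U_l .
\]
Therefore $|U_l-I|\lesssim\eta$, and $|X(t_l)-I|\lesssim\eta$. Within a cell, $X$ changes by $O(\lambda_l+\|\Upsilon\|_{L^1})=O(\eta)$. For small $c_0$ we conclude that
\begin{equation}
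\label{eq:Psi}
\sup_\intv|\widehat\Psi-\Psi|+\sup_\intv|\widehat\Psi^{-1}-\Psi^{-1}|\lesssim\eta .
\end{equation}

\emph{Step 4: The gap.} For $v\in L^2$ and $\zeta\in\im H(0)$, put
\[
\Theta(v,\zeta)=\col\Big(v,\ Dv+E\Psi\Big(\zeta+\int_0^{\,\cdot}\Psi^{-1}Gv\Big)\Big).
\]
Define $\widehat\Theta$ in the same way from the estimated quantities, with $\zeta$ replaced by $\widehat\Pi\zeta$, where $\widehat\Pi=\widehat H_*(0)\widehat H_*(0)^+$. On $\Omega$ we have $|\widehat\Pi\zeta-\zeta|\lesssim\eta|\zeta|$. Since the dimensions agree, $\widehat\Pi$ maps $\im H(0)$ onto $\im\widehat H_*(0)$. Thus $\im\Theta=\B(\Sigma)$ and $\im\widehat\Theta=\widehat\B$. By \eqref{eq:Herr} and \eqref{eq:Psi}, $\|\widehat\Theta-\Theta\|\lesssim\eta$.

It remains to bound $\Theta$ from below. Write $\zeta=\Ob(0)x_*$. Then $|x_*|\lesssim|\zeta|$, because $\sigma_n(\Ob(0))\ge\gamma/|\Rc(0)|$. The function $f=E\Psi\zeta=cx_*$ satisfies $\col(f(0),\dots,f^{(\nu-1)}(0))=\zeta$ and $\|f\|_{C^\nu}\lesssim|\zeta|$. Taylor's formula gives, for $t_*\le\min\{1,T\}$ and uniform constants $c_1,c_2>0$,
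\[
\|f\|_{L^2(0,t_*)}\ge\big(c_1t_*^{\nu-1/2}-c_2t_*^{\nu+1/2}\big)|\zeta| .
\]
Choosing $t_*$ small yields $\|f\|_{L^2}\gtrsim|\zeta|$, and hence $\|\Theta(v,\zeta)\|\gtrsim\|v\|+|\zeta|$. The same bound holds for $\widehat\Theta$ if $c_0$ is small. Consequently, $\gap(\widehat\B,\B(\Sigma))\lesssim\eta$ on $\Omega$, and
\[
\E\gap(\widehat\B,\B(\Sigma))^2\lesssim\E\eta^2+\mathbf P(\Omega^{\mathrm c})\lesssim r^2 .
\]
This proves the proposition.\qed

\section{Proof of the lower bounds}
\label{app:lower}
We prove Theorem~\ref{thm:rate}(b) and (c) by comparing two LTI systems with $x_0=0$. Convolutions are causal, and signals are extended by zero outside $\intv$.

\emph{Step 1: Two systems that agree at high frequencies.} Let $\Sigma_0=(A,B,C,D)$. By the definition of the indices, there are a column $\mathsf e$ and a row $\mathsf f$ with
\begin{align*}
CA^i\mathsf e&=0\quad(i\le\nu-2),& CA^{\nu-1}\mathsf e&\ne0,\\
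\mathsf fA^jB&=0\quad(j\le\kappa-2),& \mathsf fA^{\kappa-1}B&\ne0 .
\end{align*}
For small $\Delta>0$, the system $\Sigma_\Delta=(A+\Delta\,\mathsf{ef},B,C,D)$ belongs to $\Sy$. By variation of constants, its input--output operator satisfies $\G_\Delta u-\G_0u=\Delta\,\Gamma_\Delta*u$, where
\[
\Gamma_\Delta(t)=\int_0^tCe^{A(t-\tau)}\mathsf e\ \mathsf f\,e^{(A+\Delta\mathsf{ef})\tau}B\dd\tau .
\]
We have $(A+\Delta\,\mathsf{ef})^jB=A^jB$ for $j\le\kappa-1$. Hence the derivatives of $\Gamma_\Delta$ of order at most $k-2$ vanish at zero, and
\[
\Gamma_\Delta^{(k-1)}(0)=CA^{\nu-1}\mathsf e\,\mathsf fA^{\kappa-1}B\ne0 .
\]
With $\varphi(t)=t^{k-1}/(k-1)!$, it follows that
\begin{equation}
\label{eq:diff}
\G_\Delta u-\G_0u=\Delta\,\varphi*v,\qquad v=\Gamma_\Delta^{(k-1)}(0)u+\Gamma_\Delta^{(k)}*u\quad\text{on }\intv .
\end{equation}
The signal $v$ depends causally on $u$, and $|v|\lesssim1$ if $|u|\le1$.

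Next we show that $\mathfrak g:=\gap(\B(\Sigma_0),\B(\Sigma_\Delta))\gtrsim\Delta$. Fix an input $w$ that vanishes on $[0,T/2]$ and satisfies $\Gamma_0*w\ne0$ on $\intv$. Some element $\col(w',\G_0w'+Ce^{A\cdot}x')$ of $\B(\Sigma_0)$ lies within distance $O(\mathfrak g)$ of $\col(w,\G_\Delta w)$. Then $\|w-w'\|\lesssim\mathfrak g$. Comparing the outputs on $[0,T/2]$ and using observability gives $|x'|\lesssim\mathfrak g$. Thus $\Delta\|\Gamma_\Delta*w\|\lesssim\mathfrak g$, which proves the claim for small $\Delta$.

\emph{Step 2: A causal frequency splitting.} Let $\chi$ be smooth, zero near $(-\infty,0]$, and one on $[1,\infty)$. Let $\chi_T$ be smooth, compactly supported, and one on $\intv$. For $0<h\le T$ put $\varphi_h(t)=\chi(t/h)\chi_T(t)\varphi(t)$. Then $\|\varphi-\varphi_h\|_{L^1(\intv)}\lesssim h^k$, so \eqref{eq:diff} becomes
\begin{equation}
\label{eq:split}
\G_\Delta u=\G_0u+\Delta\,\varphi_h*v+\rho,\qquad|\rho|\lesssim\Delta h^k ,
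\end{equation}
where $\rho$ also depends causally on $u$. Moreover, $\varphi_h^{(k)}=h^{-1}g_1(\cdot/h)+g_2$ with fixed smooth, compactly supported functions $g_1,g_2$, and $\|\varphi_h\|_{L^1(\R)}\lesssim1$. Therefore, for every fixed $M$, the Fourier transform satisfies
\begin{equation}
\label{eq:fourier}
|\mathcal F\varphi_h(\omega)|\lesssim(1+|\omega|)^{-k}(1+h|\omega|)^{-M}.
\end{equation}

\emph{Step 3: Nonrandom inputs.} For a fixed input $u$, the function $d=\Delta\,\varphi_h*v$ is deterministic. By \eqref{eq:fourier}, $\|d\|_{H^s}\lesssim\Delta\max\{1,h^{k-s}\}$. Let $c_0>0$ be small, and choose
\[
(h,\Delta)=\begin{cases}(T\eps^{1/s},\ c_0\eps^{1-k/s}),&s>k,\\ (T\eps^{1/k},\ c_0),&s\le k.\end{cases}
\]
Then $\|d\|_{H^s}\le1$. By \eqref{eq:split}, the drifts of $Y$ under $(\Sigma_0,d)$ and $(\Sigma_\Delta,0)$ differ by $\rho=O(c_0\eps)$. The Kullback--Leibler divergence of the two laws is $\|\rho\|_{L^2}^2/(2\eps^2)=O(c_0^2)$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

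Every $\widehat\B$ has gap at least $\mathfrak g/2$ from one of the two behaviors. Hence, under one of the two laws, the error is at least $\mathfrak g/2$ with probability at least $\frac38$. This is Le Cam's two-point argument, cf.\ \cite[Chapter~2]{Tsybakov2009}, and it proves (c).

\emph{Step 4: Arbitrary experiments.} Now $v$ is random, so we randomize the disturbance as well. Let $\beta$ be a standard Brownian motion in $\R^p$, independent of the seed and of $W$. For a constant $\lambda>0$ put
\[
d(t)=\lambda\Delta\int_0^T\varphi_h(t-\tau)\dd\beta(\tau).
\]
This process is adapted, since $\varphi_h$ vanishes for negative arguments. By It\^o's isometry and \eqref{eq:fourier},
\begin{equation}
\label{eq:prior}
\E\|d\|_{H^s}^2\le pT\lambda^2\Delta^2\|\varphi_h\|_{H^s(\R)}^2\lesssim\lambda^2\Delta^2\begin{cases}h^{2k-2s-1},&s>k-\frac12,\\1,&s<k-\frac12.\end{cases}
\end{equation}
Let $\mathbf P_0$ and $\mathbf P_\Delta$ be the joint laws of the seed and $Y$ under $\Sigma_0$ and $\Sigma_\Delta$, with this prior on $d$.

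Consider the experiment with $\Sigma_\Delta$, and put
\[
\beta'=\beta+\lambda^{-1}\int_0^{\,\cdot}v,\qquad W'=W+\eps^{-1}\int_0^{\,\cdot}\rho .
\]
By \eqref{eq:split}, $\mathrm dY=(\G_0u+d')\dd t+\eps\dd W'$, where $d'$ is formed from $\beta'$ as $d$ is from $\beta$. Both shifts have bounded adapted integrands. By Girsanov's theorem \cite[Section~3.5]{Karatzas1991}, there is an equivalent measure under which $(\beta',W')$ is a standard Brownian motion, independent of the seed, and the law of the seed is unchanged. Under this measure, the seed and $Y$ have the law $\mathbf P_0$, by uniqueness in law conditionally on $\beta'$. Passing to marginals does not increase the divergence, so
\[
\mathrm{KL}(\mathbf P_\Delta\,\|\,\mathbf P_0)\le\frac12\,\E\int_\intv\Big(\frac{|v|^2}{\lambda^2}+\frac{|\rho|^2}{\eps^2}\Big)\dd t\lesssim\lambda^{-2}+\Delta^2h^{2k}\eps^{-2}.
\]

Choose
\[
(h,\Delta)=\begin{cases}(T\eps^{1/(s+1/2)},\ c_0\eps^{1-k/(s+1/2)}),&s>k-\frac12,\\ (T\eps^{1/k},\ c_0),&s<k-\frac12.\end{cases}
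\]
In both cases the divergence is $O(\lambda^{-2}+c_0^2)$, and \eqref{eq:prior} is $O(\lambda^2c_0^2)$. Take first $\lambda$ large and then $c_0$ small. Then $\mathbf P_0$ and $\mathbf P_\Delta$ have total variation distance at most $\frac14$, and $\|d\|_{H^s}>1$ has probability at most $\frac18$.

As in Step~3, for one of the two systems the error is at least $\mathfrak g/2$ with probability at least $\frac38$. After discarding the event $\|d\|_{H^s}>1$, probability at least $\frac14$ remains. Hence there is a deterministic $d$ with $\|d\|_{H^s}\le1$ for which the error is at least $\mathfrak g/2$ with probability at least $\frac14$. Thus $\risk(\eps)\ge\mathfrak g/4\gtrsim\Delta$, which proves (b).\qed

\end{document}
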